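# Sharp Temperature-Uniform Mean-Field Limits for δ-CBO, Consensus Freezing and Consensus Hopping

Claude

*Autonomous unpublished manuscript*

## Abstract

The δ-CBO, consensus freezing (CF) and consensus hopping (CH) schemes are variants of consensus-based optimization with additive noise. Their mean-field dynamics locate the global minimizer as the inverse temperature $\alpha$ grows, but the known propagation of chaos estimates degenerate in this limit. For nonconvex objectives with a nondegenerate global minimizer, we determine the mean-field error up to constants, jointly in $\alpha$, the number of particles $N$ and the length of the freezing interval. The estimate holds from times of order $\log N$ to times exponential in $N$.

The result separates the three schemes. At very low temperature the error of CH is of order $N^{-1/d}$, the distance between neighbouring particles, while the error of δ-CBO is of order $N^{-2/d}$. CF interpolates between the two. In particular, the rate $\mathcal O(N^{-1/2})$ holds uniformly in $\alpha$ exactly when $d\le4$ for δ-CBO, and exactly when $d\le2$ for CH. We also determine how many particles each scheme needs to reach a prescribed accuracy. The proof writes the leading part of the consensus error as a Gaussian divergence, which makes it cancel when integrated in time.

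## 1 Introduction

Consensus-based optimization (CBO) [3] searches for the global minimizer $x^*$ of a nonconvex function $f:\mathbb R^d\to\mathbb R$. It lets $N$ noisy particles drift toward the consensus point of their empirical measure $\rho^N_t$, where

$$X^\alpha(\rho)=\frac{\int x\,e^{-\alpha f(x)}\,d\rho(x)}{\int e^{-\alpha f(x)}\,d\rho(x)} .$$

We study the following three variants, introduced in [2, 4]:

$$dX^i_t=-s\lambda\big(X^i_t-X^\alpha(\rho^N_t)\big)dt+\sqrt s\,\delta\,dB^i_t, \tag{δ-CBO}$$

$$dX^i_t=-s\lambda\big(X^i_t-X^\alpha(\rho^N_{t_j})\big)dt+\sqrt s\,\delta\,dB^i_t,\qquad t\in[t_j,t_{j+1}),\quad t_j=j\Delta t, \tag{CF}$$

$$X^i_{j+1}=X^\alpha(\rho^N_j)+\sigma\xi^i_{j+1},\qquad \xi^i_j\sim\mathcal N(0,I_d)\ \text{i.i.d.} \tag{CH}$$

The initial positions are i.i.d. with law $\bar\rho_0$. The mean-field particles $\bar X^i$ have the same initial positions and the same noise, and their law $\bar\rho_t$ takes the place of $\rho^N_t$.

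Haug [1] proved that $X^i-\bar X^i=\mathcal O(N^{-1/2})$ for all three schemes, for fixed $\alpha$ and a fixed time horizon. The constants contain factors that are exponential in both. Global optimization, however, requires $\alpha$ and the horizon to be large. For large $\alpha$ the consensus point is essentially the position of the best particle, so it is no longer an average over many particles. Two questions therefore remain. *How accurate is the mean-field limit in the regime where it optimizes, and does the answer depend on the scheme?*

We answer both with one formula. Define the **freezing parameter**

$$h=0\ \text{ for δ-CBO},\qquad h=1-e^{-s\lambda\Delta t}\ \text{ for CF},\qquad h=1\ \text{ for CH}.$$

Our main result, Theorem 4.3, bounds $X^i-\bar X^i$ from above and from below by constant multiples of

$$\varepsilon=\varepsilon(N,\alpha,h):=\bigg(\frac{\beta^{\,d/2-2}\,(1+h\beta)}{N}\bigg)^{1/2},\qquad \beta:=\min\{\alpha,\,N^{2/d}\}. \tag{1.1}$$

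The constants do not depend on $N$, $\alpha$, $h$ or time. For $\alpha\ge N^{2/d}$, the error is of order $\sqrt h\,N^{-1/d}+N^{-2/d}$. Thus δ-CBO follows its mean-field limit on a scale far below the spacing of its particles, and freezing preserves this accuracy exactly when $h\lesssim1/\beta$. For $d\le3$, lowering the temperature even improves the mean-field approximation of δ-CBO.

The proof starts from the observation in [1, Section 4.7] that the coupling error is one translation shared by all particles. This translation is a time integral of the consensus error. The estimates in [1] move the norm inside the integral. We keep it outside and exploit cancellations, in two steps.

1. An exact leave-one-out identity writes the leading part of the consensus error as the Gaussian divergence of a much smaller field. Its time integral is then a sum of two small martingales, one running forward and one backward in time.
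2. The consensus point must be evaluated along the random path of the swarm, and its Lipschitz constant is unbounded as $\alpha\to\infty$. Its leading part is, however, a fixed matrix times the gradient of a semiconcave function. This allows us to pass from deterministic paths to all paths without loss.

Section 2 puts the schemes into a common form and collects assumptions and tools. Section 3 carries out the two steps above. Section 4 proves the main theorem, compares the schemes and derives the number of particles needed for global convergence. Section 5 concludes, and Section 6 contains two postponed proofs.

### 1.1 Related Work

Quantitative mean-field limits for classical CBO on finite horizons are proved in [5, 6]. Uniform-in-time versions are available for rescaled, classical and kinetic CBO under additional conditions [7, 8, 9, 10]. All of these results are for fixed $\alpha$. The long-time bounds of [11], for a clipped scheme with additive noise, also have constants depending on $\alpha$.

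For the three schemes considered here, convergence of the mean-field dynamics is due to [2], and the closest earlier estimates are [1, Theorems 4.3–4.5]. Fiedler and Borghi [12] analyze CH, which is also known as MPPI. They show that about $\kappa^{-d}$ samples per step suffice for accuracy $\kappa$, with explicit constants and under weaker assumptions than ours. Under our assumptions and for $d\geq 2$, the order is $\kappa^{-d/2-1}$ for CH and $\kappa^{-d/2}$ for δ-CBO, and generically neither can be improved.

Some one-step effects are known. The asymptotic variance $\alpha^{d/2-1}/N$ of importance sampling for a concentrating measure appears in [13]. The advantage of averaging several good samples over keeping only the best one is studied in [14]. The additional factor $h+1/\beta$ in $\varepsilon^2$ has a different origin, namely averaging in time.

Two methods are borrowed. Bounds on additive functionals through the $H_{-1}$ norm and through forward and backward martingales go back to Kipnis and Varadhan [15] and Lyons and Zheng [16]. The use of convexity to turn pointwise estimates into uniform ones is familiar from statistics [17].

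### Notation

- $|\cdot|$ is the Euclidean norm, $B_L$ is the closed ball of radius $L$ about $0$, and $\|Z\|_p=\mathbb E[|Z|^p]^{1/p}$.
- $g$ is the standard Gaussian density on $\mathbb R^d$, and $\omega=e^{-\alpha f}$.
- $c,C>0$ may change from line to line. They may depend on $f$, $d$, $\sigma$, $\bar\rho_0$, and on the exponent $p$ and radius $L$ in the statement at hand. **They never depend on $N$, $\alpha$, $h$ or time.** We write $A\asymp B$ for $cB\le A\le CB$.

## 2 Preliminaries

### 2.1 A Common Form for the Three Schemes

For δ-CBO and CF put $\sigma^2=\delta^2/(2\lambda)$. If $h=0$, we measure time in units of $1/(s\lambda)$ and set $\mathbb T=[0,\infty)$. If $h>0$, we give the $j$th freezing time or hop the label $jh$ and set $\mathbb T=h\mathbb N_0$.

All time variables range over $\mathbb T$, and $I_t:=[t,t+1]\cap\mathbb T$. For $h>0$, the symbol $\int_b^tG_u\,du$ stands for $h\sum_{u\in[b,t)\cap\mathbb T}G_u$. We put $k_t=e^{-t}$ if $h=0$ and $k_t=(1-h)^{t/h}$ otherwise, with $k_0=1$. In all cases $k_t\le e^{-t}$.

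Let $x_0$ be the mean of $\bar\rho_0$. Define independent Ornstein–Uhlenbeck processes by $Y^i_0=X^i_0-x_0$ and

$$dY^i_t=-Y^i_t\,dt+\sqrt2\,\sigma\,dB^i_t\quad(h=0),\qquad Y^i_{t+h}=(1-h)Y^i_t+\sigma\sqrt{h(2-h)}\,\xi^i_{t+h}\quad(h>0),$$

driven by the noise of the $i$th particle. For CF, $\xi^i_{t+h}$ is the normalized stochastic integral obtained by solving the equation on one freezing interval. Then

$$X^i_t=m_t+Y^i_t,\qquad \bar X^i_t=\bar m_t+Y^i_t,\qquad X^i_t-\bar X^i_t=m_t-\bar m_t .$$

Here $m_0=\bar m_0=x_0$, and with $\mathcal T^N_u(m):=X^\alpha\big(\frac1N\sum_i\delta_{m+Y^i_u}\big)$ we have

$$m_t=m_b+\int_b^t\big(\mathcal T^N_u(m_u)-m_u\big)du. \tag{2.1}$$

Equivalently,

$$m_t=k_{t-b}\,m_b+\int_b^tk_{t-u-h}\,\mathcal T^N_u(m_u)\,du, \tag{2.2}$$

where the weights add up to one. The deterministic path $\bar m$ solves the same equations with $\mathcal T_u(m):=X^\alpha(\operatorname{Law}(m+Y^1_u))$ in place of $\mathcal T^N_u$.

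We call $m_t$ the **centre** of the swarm. By (2.2) it is a moving average of the computed consensus points. For CH it is the current iterate.

### 2.2 Assumptions and Tools

We keep the three assumptions of [1] and add a local one.

- **(A1)** $f$ has a unique global minimizer $x^*$, and $|f(x)-f(y)|\le C_1(1+|x|+|y|)|x-y|$ for all $x,y$.
- **(A2)** $f(x)-f(x^*)\le C_2(1+|x|^2)$ for all $x$.
- **(A3)** $f(x)-f(x^*)\ge C_3|x|^2$ outside a ball, with $C_3>0$.
- **(A4)** $f$ is $C^3$ near $x^*$, and $H:=\nabla^2f(x^*)$ is positive definite.

Away from $x^*$, the function may be nonsmooth and may have infinitely many local minima. After a translation and a dilation, we assume in all auxiliary results and proofs that $x^*=0$, $f(0)=0$ and $\sigma=1$.

Let $\theta$ be a smooth cutoff that equals $1$ on $B_1$ and vanishes outside $B_2$. For a small fixed $\varrho>0$ set

$$\tilde f(x)=\tfrac12x^\top Hx+\theta(x/\varrho)\big(f(x)-\tfrac12x^\top Hx\big).$$

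Then $\tilde f=f$ on $B_\varrho$, the third derivatives of $\tilde f$ are bounded, and $H/2\le\nabla^2\tilde f\le2H$. A tilde always indicates that $f$ has been replaced by $\tilde f$. There are $a_1,a_2>0$ such that both functions satisfy

$$a_1|x|^2\le f(x)\le a_2|x|^2,\qquad |\nabla f(x)|\le C|x|,\qquad|\nabla f(x)-Hx|\le C|x|^2, \tag{2.3}$$

where the gradient bounds hold almost everywhere.

Let $\eta_m$ be the probability measure proportional to $\omega(x)g(x-m)\,dx$. Its mean is $\mathcal T(m):=X^\alpha(\mathcal N(m,I_d))$. The contraction property in the next lemma is due to [2, Theorem 3.5].

**Lemma 2.1.** *Let $L\ge1$. For $\alpha\ge1$ and $m\in B_L$,*

$$\int\omega(x)g(x-m)\,dx\asymp\alpha^{-d/2},\qquad\int|x|^2d\eta_m\le\frac C\alpha,\qquad\int\nabla f\,d\eta_m=\frac{m-\mathcal T(m)}\alpha,$$

*and the same holds for $\tilde f$. For large $\alpha$, the map $\mathcal T$ is a $\frac12$-contraction of $B_L$. Its fixed point $\mu^\alpha$ satisfies*

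$$\lim_{\alpha\to\infty}\alpha\mu^\alpha=-\tfrac12H^{-1}v_f,\qquad v_f:=\nabla\operatorname{tr}(H^{-1}\nabla^2f)(x^*).$$

*Proof.* The first two claims follow from (2.3), and the third from integration by parts. Since $\nabla\mathcal T(m)$ is the covariance matrix of $\eta_m$, both $|\mathcal T|^2$ and $|\nabla\mathcal T|$ are at most $C/\alpha$ on $B_L$. This gives the contraction.

At $m=\mu^\alpha$ we have $\int\nabla f\,d\eta_m=0$. Insert $\nabla f(x)=Hx+\frac12\nabla^3f(0)[x,x]+o(|x|^2)$, where the remainder is bounded by $C|x|^2$ almost everywhere. After the substitution $x\mapsto x/\sqrt\alpha$, dominated convergence shows that $\alpha\int xx^\top d\eta_m\to H^{-1}$ and that the remainder contributes $o(1/\alpha)$. ∎

**Lemma 2.2.** *Let $\bar\rho_0$ have a finite first moment. There are $L,\alpha_0,N_0$ such that for all $\alpha\ge\alpha_0$, $N\ge N_0$, $h\in[0,1]$ and $t\in\mathbb T$,*

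$$|\bar m_t|\le L,\qquad|\bar m_t-\mu^\alpha|\le Ce^{-t/2},\qquad\mathbb P\Big(\sup_{u\le t}|m_u|>L\Big)\le C(1+t)e^{-cN}.$$

The proof is in Section 6.1. We also use the following standard facts, with $p\ge2$.

- **Burkholder's inequality.** Martingale differences $D_j$ satisfy $\|\max_l|\sum_{j\le l}D_j|\|_p\le C(\sum_j\|D_j\|_p^2)^{1/2}$.
- **Rosenthal's inequality.** Independent centred $Z_i$ satisfy $\|\sum Z_i\|_p\le C(\sum\|Z_i\|_2^2)^{1/2}+C(\sum\|Z_i\|_p^p)^{1/p}$.
- **Morrey's inequality.** If $p>d$, then $\sup_{B_r}|G|^p\le Cr^{-d}\int_{B_r}(|G|^p+r^p|\nabla G|^p)$.
- **The Paley–Zygmund inequality.** $\mathbb P(|Z|^2\ge\frac12\|Z\|_2^2)\ge\frac14\|Z\|_2^4/\|Z\|_4^4$.

## 3 Cancellation of the Consensus Error in Time

In this section $L\ge1$ and $p\ge2$ are arbitrary. We write

$$r=\beta^{-1/2},\qquad n=Nr^d\ge1,\qquad\varepsilon_0=\frac{r^2}{\sqrt n},\qquad\text{so that}\qquad\varepsilon^2=\frac{r^2}n\,(h+r^2).$$

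The consensus point is determined by roughly $n$ particles, which lie at distance of order $r$ from the minimizer. We always have $\alpha\ge r^{-2}$, with equality if $n>1$. We assume $r\le1/4$, which holds for large $\alpha$ and $N$.

### 3.1 The Consensus Error as a Divergence

Let $y_1,\dots,y_N$ be i.i.d. standard Gaussian vectors. For $m\in\mathbb R^d$ put

$$x_i=m+y_i,\qquad \pi_i=\frac{\omega(x_i)}{\sum_j\omega(x_j)},\qquad \mathcal T^N(m)=\sum_i\pi_ix_i.$$

Introduce the soft minimum and its mean-field version,

$$\Phi(m)=-\frac1\alpha\log\sum_i\tilde\omega(m+y_i),\qquad\bar\Phi(m)=-\frac1\alpha\log\mathbb E\big[\tilde\omega(m+y_1)\big].$$

We have $\nabla\Phi=\sum_i\tilde\pi_i\nabla\tilde f(x_i)$, and $\nabla\tilde f(x)$ is close to $Hx$ near $0$. We therefore define $\zeta$ and $R$ by

$$\zeta=\nabla\Phi-\nabla\bar\Phi,\qquad\mathcal T^N-\mathcal T=H^{-1}\zeta+R. \tag{3.1}$$

Let $\psi_i$ be the amount by which $\Phi$ increases when particle $i$ is removed:

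$$\psi_i=\frac1\alpha\log\sum_j\tilde\omega(x_j)-\frac1\alpha\log\sum_{j\ne i}\tilde\omega(x_j)=-\frac1\alpha\log(1-\tilde\pi_i).$$

The second sum does not involve $y_i$, so $\nabla_{y_i}\psi_i=-\tilde\pi_i\nabla\tilde f(x_i)$. The Gaussian divergence of $(\psi_i)_i$ is therefore

$$V(m):=\sum_i\big(\psi_iy_i-\nabla_{y_i}\psi_i\big)=\nabla\Phi(m)+\sum_i\psi_iy_i. \tag{3.2}$$

The $\psi_i$ and their derivatives grow polynomially, so Gaussian integration by parts gives $\mathbb E[V(m)]=0$.

The next proposition shows that $H^{-1}V$ is the leading part of the consensus error. It also shows that the field $(\psi_i)_i$ is smaller than this error by a factor $r$.

**Proposition 3.1.** *For $m\in B_L$ the following hold.*

1. *There is a random variable $\Theta$ with $\|\Theta\|_p\le Cr$ such that $\sum_i\tilde\pi_i|x_i|^2\le\Theta^2$ and $\psi_i\le\Theta^2\tilde\pi_i$ for all $i$.*
2. *$\|\zeta(m)\|_p\le Cr/\sqrt n$.*
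3. *$\big\|(\sum_i\psi_i^2)^{1/2}\big\|_p+\|V(m)-\zeta(m)\|_p+\big\|\sup_{|z|\le r}|R(m+z)|\big\|_p\le C\varepsilon_0$.*

The proof is in Section 6.2. The following lemma replaces Lipschitz continuity. Its right-hand side is *linear* in $\zeta$, so it benefits from the same cancellations in time as $\zeta$.

**Lemma 3.2.** *Let $\ell>0$ and $\ell'=2\sqrt d\,\ell$. For every $m$ and every $(y_i)_i$,*

$$\sup_{|z|\le\ell}|\zeta(m+z)-\zeta(m)|\le C\ell+2\sqrt d\sum_{l=1}^d\big(\zeta_l(m-\ell'e_l)-\zeta_l(m+\ell'e_l)\big),$$

*where $C$ depends only on $H$ and $d$.*

*Proof.* We have $\nabla^2\Phi=\sum_i\tilde\pi_i\nabla^2\tilde f(x_i)-\alpha\operatorname{Cov}_{\tilde\pi}(\nabla\tilde f)\le2H$. The function $\bar\Phi$ is convex, because a convolution of log-concave functions is log-concave. Hence

$$G(z)=z^\top Hz-(\Phi-\bar\Phi)(m+z)+(\Phi-\bar\Phi)(m)+\zeta(m)\cdot z$$

is convex, with $G(0)=0$ and $\nabla G(0)=0$.

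The $2d$ numbers $\pm\partial_lG(\pm\ell'e_l)$ are nonnegative. Let $S$ be their sum. Convexity gives $G(\pm\ell'e_l)\le\ell'S$. The convex hull of the points $\pm\ell'e_l$ contains $B_{2\ell}$, so $0\le G\le\ell'S$ on $B_{2\ell}$. Using convexity once more, $|\nabla G|\le\ell'S/\ell=2\sqrt d\,S$ on $B_\ell$. Inserting $\nabla G(z)=2Hz-\zeta(m+z)+\zeta(m)$ on both sides proves the claim. ∎

### 3.2 Time Integrals along Deterministic Paths

From here until the end of Section 4.1, the noise $Y$ is replaced by its stationary version $U$, which we extend to negative times. A subscript $u$ on $\mathcal T^N$, $\zeta$, $V$ or $R$ means evaluation at $y=U_u$.

**Lemma 3.3.** *Let $b<t\le b+1$, and let $\mu:[b,t]\to B_L$ be deterministic and continuous. Then*

$$\Big\|\sup_{v\in[b,t]}\Big|\int_b^vV_u(\mu_u)\,du\Big|\Big\|_p\le C\sqrt{t-b}\;\varepsilon,$$

*and the same holds with $\zeta$ in place of $V$.*

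*Proof.* Let first $h>0$, and put $\varsigma=\sqrt{h(2-h)}$. The vectors

$$\xi_u=\frac{U_u-(1-h)U_{u-h}}\varsigma,\qquad\hat\xi_u=\frac{U_{u-h}-(1-h)U_u}\varsigma$$

are standard Gaussian. The first is independent of $(U_v)_{v<u}$, and the second is independent of $(U_v)_{v\ge u}$. Since $\xi_u+(1-h)\hat\xi_u=\varsigma U_u$, we have $\varsigma V_u(\mu_u)=D_u+\hat D_u$, where

$$D_u=\sum_i\big(\psi_i\xi^i_u-\varsigma\nabla_{y_i}\psi_i\big),\qquad\hat D_u=(1-h)\sum_i\psi_i\hat\xi^i_u,$$

and $\psi_i$ is evaluated at $(\mu_u,U_u)$.

Integration by parts in $\xi_u$ shows that the $D_u$ are martingale differences for the forward filtration of $U$. The $\hat D_u$ are martingale differences for its backward filtration. Proposition 3.1 gives

$$\|\hat D_u\|_p\le C\varepsilon_0,\qquad\|D_u\|_p\le\varsigma\|V_u(\mu_u)\|_p+\|\hat D_u\|_p\le C\varepsilon.$$

Apply Burkholder's inequality to both sequences, noting that a partial sum of the $\hat D_u$ is a difference of two backward partial sums. The maximal partial sums have $L^p$ norm at most $C\varepsilon\sqrt{(t-b)/h}$. Multiplying by $h/\varsigma\le\sqrt h$ gives the claim.

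If $h=0$, then $U$ sampled with mesh $\Delta$ is the discrete process with parameter $1-e^{-\Delta}$. The integrand is continuous, so its Riemann sums converge uniformly in $v$ as $\Delta\to0$. Fatou's lemma gives the claim.

The bound for $\zeta$ follows from $\|V-\zeta\|_p\le C\varepsilon_0\le C\varepsilon$. ∎

There is no further cancellation, as the next lemma shows.

**Lemma 3.4.** *Let $m\in B_L$, let $r$ be smaller than a suitable constant, and let $r^2\le t-b\le1$. Then $J=\int_b^tV_u(m)\,du$ satisfies $\mathbb E|J|^2\ge c\,(t-b)\,\varepsilon^2$.*

*Proof.* **Step 1: $\mathbb E\sum_i\psi_i\ge cr^2$.** If $\alpha=r^{-2}$, this follows from $\psi_i\ge\tilde\pi_i/\alpha$. Otherwise $Nr^d=1$ and $\alpha r^2>1$. The $\ell^{\alpha r^2}$ norm of a sequence is then at most its $\ell^1$ norm, so

$$\psi_1\ge-\tilde f(x_1)-r^2\log S',\qquad S':=\sum_{j\ge2}e^{-a_1|x_j|^2/r^2}.$$

Fix a large constant $\Lambda$. With probability at least $(1-C\Lambda^d/N)^N\ge c$, none of $x_2,\dots,x_N$ lies in $B_{\Lambda r}$. Conditionally on this event, $S'$ has mean at most $Ce^{-a_1\Lambda^2/2}$. By Markov's inequality, $\mathbb P(S'\le e^{-a_2-1})\ge c$.

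Independently, $|x_1|\le r$ has probability at least $c/N$. When both events occur, $\psi_1\ge r^2$. Thus $N\,\mathbb E\psi_1\ge cr^2$.

**Step 2: a test function.** For another large constant $\Lambda$, put $\chi(x)=x\,\theta(x/(\Lambda r))$ and $\phi=\sum_i\chi(x_i)$. Then $\operatorname{div}\chi=d$ on $B_{\Lambda r}$, and $|\nabla\chi|$ is bounded independently of $\Lambda$. Integration by parts, Proposition 3.1(1) and Step 1 give

$$\mathbb E[V\cdot\phi]=\mathbb E\sum_i\psi_i\operatorname{div}\chi(x_i)\ge d\,\mathbb E\sum_i\psi_i-\frac{C\,\mathbb E\Theta^4}{\Lambda^2r^2}\ge cr^2.$$

By independence of the $x_i$,

$$\mathbb E|\phi-\mathbb E\phi|^2+r^2\,\mathbb E|\nabla_y\phi|^2\le Cnr^2.$$

Let $V^{(j)}$ and $\phi^{(j)}$ be the Hermite components of degree $j$ in $y$. Then $V^{(0)}=0$, and the left-hand side of the last display equals $\sum_{j\ge1}(1+jr^2)\|\phi^{(j)}\|_2^2$. The Cauchy–Schwarz inequality yields

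$$\sum_{j\ge1}\frac{\|V^{(j)}\|_2^2}{1+jr^2}\ge c\,\frac{r^2}n. \tag{3.3}$$

**Step 3: time correlations.** By Mehler's formula,

$$\mathbb E|J|^2=\sum_{j\ge1}\|V^{(j)}\|_2^2\int_b^t\!\!\int_b^tk_{|u-v|}^{\,j}\,du\,dv.$$

The diagonal contributes $h(t-b)$ to each double integral. Moreover, $k^j_{|u-v|}\ge1-j|u-v|\ge\frac12$ when $|u-v|\le1/(2j)$. The set of such pairs has measure at least $c(t-b)\min\{t-b,1/j\}$. Since $t-b\ge r^2$, the double integral is at least

$$c\,(t-b)\,\frac{h+r^2}{1+jr^2}.$$

Together with (3.3), this proves the lemma. ∎

### 3.3 Time Integrals along Arbitrary Paths

The centre of the swarm depends on the noise, so Lemma 3.3 does not apply to it. We now prove a bound that holds for all paths simultaneously.

**Lemma 3.5.** *Let $b,t,\mu$ be as in Lemma 3.3, and let $\gamma\in(0,1)$. There is a random variable $K\ge0$ with $\|K\|_p\le C_\gamma\varepsilon$ and the following property. For every continuous $z:[b,t]\to B_{2L}$ and every $v\in(b,t]$, with $o:=\sup_{b\le u<v}|z_u-z_b|$,*

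$$\Big|\int_b^v(\mathcal T^N_u-\mathcal T)(\mu_u+z_u)\,du\Big|\le K+C(v-b)\,o+\gamma\,(|z_b|+o).$$

*The constant $C$ does not depend on $\gamma$.*

*Proof.* It suffices to obtain $C\gamma$ in place of $\gamma$. We treat the two terms in (3.1) separately.

**The remainder.** Put $K_u=\sup_{|z|\le2L}\big(|R_u(\mu_u+z)|-\gamma|z|\big)_+$. Cover $B_{2L}$ by those balls of radius $r$ centred at $rj/\sqrt d$, $j\in\mathbb Z^d$, that meet it. Let $S_j$ be the supremum of $|R_u(\mu_u+\cdot)|$ over the $j$th ball. For $|j|>2\sqrt d$, we have $|z|\ge r|j|/(2\sqrt d)$ on that ball. Therefore

$$K_u^p\le\sum_{|j|\le2\sqrt d}S_j^p+C\sum_{|j|>2\sqrt d}\frac{S_j^{p+d+1}}{(\gamma r|j|)^{d+1}}.$$

Proposition 3.1(3) and $\varepsilon_0\le r$ give $\|K_u\|_p\le C_\gamma\varepsilon_0$. The remainder contributes at most $\int_b^tK_u\,du+\gamma(|z_b|+o)$.

**The leading term.** Consider the scales $\ell_j=2^j\varepsilon$ with $j\ge0$ and $\ell_j\le\varepsilon+20L$. Let $\mathcal G_j$ consist of the points of $(\ell_j/\sqrt d)\mathbb Z^d$ of norm at most $2\ell_j/\gamma$, together with their translates by $\pm2\sqrt d\,\ell_je_l$. Both the cardinality and the radius of $\mathcal G_j$ are at most $C_\gamma$. By Lemma 3.3,

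$$A_j:=\max_{z'\in\mathcal G_j}\ \sup_{v\in[b,t]}\Big|\int_b^v\zeta_u(\mu_u+z')\,du\Big|$$

satisfies $\|A_j\|_{p+1}\le C_\gamma\varepsilon$. Hence $K':=\sup_j(A_j-\gamma\ell_j)_+$ satisfies

$$\mathbb E[K'^p]\le\sum_j\frac{\mathbb E[A_j^{p+1}]}{\gamma2^j\varepsilon}\le C_\gamma\varepsilon^p.$$

Given $z$ and $v$, take the smallest $j$ with $\ell_j\ge\max\{2o,\gamma|z_b|\}$. Then

$$\ell_j\le\varepsilon+4o+2\gamma|z_b|\le\varepsilon+20L.$$

The lattice point $z'$ nearest to $z_b$ belongs to $\mathcal G_j$, and $|z_u-z'|\le\ell_j$ for $b\le u<v$. Apply Lemma 3.2 at $m=\mu_u+z'$ and integrate in $u$. This gives

$$\Big|\int_b^v\zeta_u(\mu_u+z_u)\,du\Big|\le CA_j+C(v-b)\ell_j\le CK'+C(\gamma+v-b)\,\ell_j.$$

Inserting the bound on $\ell_j$ completes the proof, with $K=\int_b^tK_u\,du+CK'+C\varepsilon$. ∎

## 4 Sharp Propagation of Chaos

From now on $L$ is the radius from Lemma 2.2, and $\alpha$ and $N$ are sufficiently large. For $\tau\in(0,\frac12]$, let $\tau'$ be the smallest element of $\mathbb T$ with $\tau'\ge\tau$. Then $\tau'\le\min\{1,\tau+h\}$, and every $u\in\mathbb T$ with $u<\tau'$ satisfies $u<\tau$.

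### 4.1 Stationary Noise

**Proposition 4.1.** *Let $\mu$ be a deterministic path in $B_L$ that solves (2.1) with $\mathcal T$ in place of $\mathcal T^N_u$. Let $p\geq2$ and $t_0\le t$. There is a random variable $K$ with $\|K\|_p\le C\varepsilon$ such that every solution $m$ of (2.1) that stays in $B_L$ on $[t_0,t+2]$ satisfies*

$$\sup_{u\in I_t}|m_u-\mu_u|\le Ce^{-(t-t_0)/4}|m_{t_0}-\mu_{t_0}|+K.$$

*Proof.* The difference $F=m-\mu$ satisfies

$$F_v-F_b=\int_b^v\big(\mathcal T(m_u)-\mathcal T(\mu_u)-F_u\big)du+\int_b^v(\mathcal T^N_u-\mathcal T)(\mu_u+F_u)\,du. \tag{4.1}$$

Consider a block $[b,b+\tau']$. Let $K_b$ be given by Lemma 3.5 with $\gamma=\tau^2$, and put $o=\sup_{b\le u<b+\tau'}|F_u-F_b|$.

Using (4.1) for $v<b+\tau'$ gives $o\le K_b+C\tau(|F_b|+o)$. For small $\tau$ it follows that

$$o\le2K_b+C\tau|F_b|. \tag{4.2}$$

Now take $v=b+\tau'$. Since $\mathcal T$ is a $\frac12$-contraction, (4.1) and (4.2) give

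$$|F_{b+\tau'}|\le\Big(1-\frac{\tau'}2\Big)|F_b|+C\tau'o+K_b+\tau^2|F_b|\le\Big(1-\frac{\tau'}2+C\tau\tau'\Big)|F_b|+CK_b.$$

Fix $\tau$ so that $C\tau\le\frac14$. Iterating along $b_j=t_0+j\tau'$, we obtain

$$|F_{b_j}|\le e^{-j\tau'/4}|F_{t_0}|+C\sum_{l<j}e^{-(j-l)\tau'/4}K_{b_l}.$$

The sum has $L^p$ norm at most $C\varepsilon$. A bounded number of blocks covers $I_t$, and (4.2) controls $F$ inside each of them. ∎

**Proposition 4.2.** *For every $x\in B_L$ and $t\in\mathbb T$ there is an event of probability at least $c$ on which every solution of (2.1) satisfies $\sup_{u\in I_t}|m_u-x|>c\varepsilon$.*

*Proof.* Let $\tau$ be a small constant, to be fixed below. Take $\alpha$ and $N$ so large that $r^2\le\tau$. Put

$$\ell=\tau\varepsilon\le r,\qquad J=\int_t^{t+\tau'}V_u(x)\,du,\qquad w=\tau'H\big(x-\mathcal T(x)\big).$$

The vector $J$ is centred, and Lemmas 3.3 and 3.4 give $\|J\|_2\asymp\|J\|_4\asymp\sqrt{\tau'}\,\varepsilon$. Hence $\|J-w\|_4\le C\|J-w\|_2$. By the Paley–Zygmund inequality there is $c_1>0$, independent of $\tau$, such that

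$$\mathbb P\big(|J-w|\ge c_1\sqrt{\tau'}\,\varepsilon\big)\ge c_1. \tag{4.3}$$

Suppose that some solution stays within distance $\ell$ of $x$ on $I_t$. Then (2.1) on $[t,t+\tau']$ and (3.1) imply $|J-w|\le Z$, where

$$Z:=C\ell+C\int_t^{t+\tau'}\Big(\sup_{|z|\le\ell}|\zeta_u(x+z)-\zeta_u(x)|+|\zeta_u(x)-V_u(x)|+\sup_{|z|\le r}|R_u(x+z)|\Big)du.$$

On bounded sets we have $|\mathbb E\zeta|=|\mathbb E[\zeta-V]|\le C\varepsilon_0$. Lemma 3.2 and Proposition 3.1 therefore give $\mathbb EZ\le C\ell+C\tau'\varepsilon_0$. Moreover,

$$\frac{\tau'\varepsilon_0^2}{\varepsilon^2}\le\frac{(\tau+h)r^2}{h+r^2}\le\tau+r^2\le2\tau.$$

Markov's inequality now yields $\mathbb P(Z\ge c_1\sqrt{\tau'}\,\varepsilon)\le C\sqrt\tau$. Fix $\tau$ so that this is at most $c_1/2$. By (4.3), the event $\{Z<|J-w|\}$ has probability at least $c_1/2$. On this event no solution stays within distance $\tau\varepsilon$ of $x$ on $I_t$. ∎

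### 4.2 General Initial Data

We return to the original noise $Y$ and prove the main result.

**Theorem 4.3.** *Let $f$ satisfy (A1)–(A4), let $p\ge2$, and let $\bar\rho_0\in\mathcal P_{2p}(\mathbb R^d)$. There are constants $c,C,\alpha_0,N_0>0$, depending only on $f,d,\sigma,p,\bar\rho_0$, with the following property. For each of the three schemes, every freezing parameter, all $\alpha\ge\alpha_0$, $N\ge N_0$ and $i\le N$, and all $t\in\mathbb T$ with $C\log N\le t\le e^{cN}$,*

$$c\,\varepsilon(N,\alpha,h)\le\mathbb E\Big[\sup_{u\in I_t}|X^i_u-\bar X^i_u|^p\Big]^{1/p}\le C\,\varepsilon(N,\alpha,h).$$

*If $\bar\rho_0=\mathcal N(x_0,\sigma^2I_d)$ for some $x_0\in\mathbb R^d$, then the upper bound holds for all $0\le t\le e^{cN}$.*

*Proof.* Since $r\ge1/N$ and $n\le N$, we have $\varepsilon\ge N^{-5/2}$. Terms of order $N^{-3}$ are therefore negligible.

**Confinement.** Let $\Omega_1$ be the event that $m$ stays in $B_L$ up to time $t+2$. From $|\mathcal T^N_u(m)-m|\le\max_i|Y^i_u|$ we get $\|\sup_{u\in I_t}|m_u|\|_{2p}\le CN(1+t)$. Hölder's inequality and Lemma 2.2 give

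$$\Big\|\mathbf 1_{\Omega_1^c}\sup_{u\in I_t}(L+|m_u|)\Big\|_p\le CN(1+t)\big((1+t)e^{-cN}\big)^{1/(2p)}\le CN^{-3}, \tag{4.4}$$

provided $t\le e^{c'N}$ for a small constant $c'>0$.

**Gaussian initial data.** In this case $Y$ is stationary and $\mathcal T_u=\mathcal T$. On $\Omega_1$ apply Proposition 4.1 with $\mu=\bar m$ and $t_0=0$. Together with (4.4), this proves the last assertion.

**Upper bound.** Let $t_0$ be the first element of $\mathbb T$ after $(3p+1)\log N$. The vector $Y^i_{t_0}$ has the law of $k_{t_0}Y^i_0+(1-k_{t_0}^2)^{1/2}\xi$, with $\xi$ an independent standard Gaussian. Its total variation distance from $\mathcal N(0,I_d)$ is thus at most $Ce^{-t_0}$.

Couple each $Y^i_{t_0}$ maximally to a standard Gaussian $U^i_{t_0}$, independently in $i$, and drive both by the same noise afterwards. Then $U$ is stationary. The event $\Omega_2$ that $Y=U$ on $[t_0,\infty)$ satisfies $\mathbb P(\Omega_2^c)\le CN^{-3p}$.

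On $\Omega_1\cap\Omega_2$ apply Proposition 4.1 with the constant path $\mu^\alpha$. On $\Omega_1\setminus\Omega_2$ use the bound $2L$, and on $\Omega_1^c$ use (4.4). For $t\ge t_0+12\log N$ we obtain

$$\Big\|\sup_{u\in I_t}|m_u-\mu^\alpha|\Big\|_p\le C\varepsilon. \tag{4.5}$$

By Lemma 2.2, $|\bar m_u-\mu^\alpha|\le CN^{-3}$ on $I_t$. Since $X^i_u-\bar X^i_u=m_u-\bar m_u$, the upper bound follows.

**Lower bound.** Intersect the event of Proposition 4.2 with $\Omega_2$. For large $N$ this gives

$$\Big\|\sup_{u\in I_t}|m_u-x|\Big\|_p\ge c\varepsilon\qquad\text{for every }x\in B_L. \tag{4.6}$$

Take $x=\mu^\alpha$ and use $|\bar m_u-\mu^\alpha|\le CN^{-3}$ again. ∎

**Remark 4.4.** For general $\bar\rho_0$, some initial time interval has to be excluded. Take CH with $d=1$ and $X^i_0=x^*+1/(1+E_i)$, where the $E_i$ are standard exponential variables. As $\alpha\to\infty$ we have $X^\alpha(\bar\rho_0)\to x^*$, while $X^\alpha(\rho^N_0)\ge x^*+1/(1+\max_iE_i)$. The supremum over $\alpha$ of the error after one step is therefore at least of order $1/\log N$.

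### 4.3 Comparison of the Three Schemes

The table lists the order of the mean-field error.

| Scheme | $\alpha$ fixed | $\alpha_0\le\alpha\le N^{2/d}$ | $\alpha\ge N^{2/d}$ |
|---|---|---|---|
| δ-CBO | $N^{-1/2}$ | $\alpha^{d/4-1}N^{-1/2}$ | $N^{-2/d}$ |
| CF | $N^{-1/2}$ | $(1+h\alpha)^{1/2}\,\alpha^{d/4-1}N^{-1/2}$ | $\sqrt h\,N^{-1/d}+N^{-2/d}$ |
| CH | $N^{-1/2}$ | $\alpha^{d/4-1/2}N^{-1/2}$ | $N^{-1/d}$ |

Whenever the error is much larger than $N^{-1/2}$, no other coupling does better. To state this, let $\mathcal W_t$ be the Wasserstein-$p$ distance between the laws of $(X^i_u)_{i\le N,\,u\in I_t}$ and $(\bar X^i_u)_{i\le N,\,u\in I_t}$. As in [1], the underlying metric is $(\frac1N\sum_i\sup_u|x^i_u-\bar x^i_u|^p)^{1/p}$.

**Corollary 4.5.** *In the setting of Theorem 4.3, for $C\log N\le t\le e^{cN}$,*

$$c\varepsilon-CN^{-1/2}\le\mathcal W_t\le C\varepsilon.$$

*Consequently, $\mathcal W_t=\mathcal O(N^{-1/2})$ uniformly in these $t$ and in $\alpha\ge\alpha_0$*

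- *for δ-CBO if and only if $d\le4$;*
- *for CH, and for CF with fixed $h>0$, if and only if $d\le2$.*

*Proof.* The upper bound is Theorem 4.3. For the lower bound, let $\hat Y_u=\frac1N\sum_iY^i_u$. This process is the sum of $k_u\hat Y_0$ and $N^{-1/2}$ times an Ornstein–Uhlenbeck process started at $0$. Since the $Y^i_0$ are centred, Rosenthal's and Burkholder's inequalities give $\|\sup_{u\in I_t}|\hat Y_u|\|_p\le CN^{-1/2}$.

The functional $x\mapsto\sup_{u\in I_t}|\frac1N\sum_ix^i_u-\bar m_u|$ is 1-Lipschitz. Its $L^p$ norm is at most $CN^{-1/2}$ for the mean-field particles, and at least $c\varepsilon-CN^{-1/2}$ for the interacting ones. This proves the lower bound.

Finally, $N\varepsilon^2=\beta^{d/2-2}+h\beta^{d/2-1}$, and $\beta$ ranges up to $N^{2/d}$. ∎

### 4.4 Global Convergence and the Number of Particles

The same estimates determine the distance from the centre of the swarm to the minimizer.

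**Theorem 4.6.** *In the setting of Theorem 4.3, for $C\log N\le t\le e^{cN}$,*

$$\operatorname{err}:=\Big\|\sup_{u\in I_t}|m_u-x^*|\Big\|_p\asymp\varepsilon+|\mu^\alpha-x^*|.$$

*In particular, $\operatorname{err}\le C(\varepsilon+1/\alpha)$, and $\operatorname{err}\asymp\varepsilon+1/\alpha$ if $v_f\ne0$. For $d\ge2$ and small $\kappa>0$, put*

$$N_*(\kappa,h)=\kappa^{-d/2}\Big(1+\frac h\kappa\Big).$$

1. *If $\alpha=1/\kappa$ and $N\ge N_*$, then $\operatorname{err}\le C\kappa$.*
2. *If $v_f\ne0$ and $\operatorname{err}\le\kappa$ for some $\alpha\ge\alpha_0$ and $N\ge N_0$, then $N\ge cN_*$.*

*Proof.* By (4.5), $\operatorname{err}$ differs from $|\mu^\alpha-x^*|$ by at most $C\varepsilon$. By (4.6) with $x=x^*$, we also have $\operatorname{err}\ge c\varepsilon$. These two facts give the first claim, and Lemma 2.1 gives the bounds in terms of $1/\alpha$.

In case (1) we have $\beta=1/\kappa$, so $\varepsilon^2=\kappa^2N_*/N\le\kappa^2$.

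In case (2), either $\beta=\alpha$, or $\beta=N^{2/d}$ and then $\varepsilon\ge1/\beta$. Either way $\beta\ge c/\kappa$. Hence $N\ge\beta^{d/2}\ge c\kappa^{-d/2}$. In addition, $h\beta^{d/2-1}/N\le\varepsilon^2\le C\kappa^2$ gives $N\ge ch\kappa^{-d/2-1}$. ∎

**Remark 4.7.** The empirical mean of the particles is $m_t+\hat Y_t$, so it obeys the same upper bound with an additional term $CN^{-1/2}$.

**Remark 4.8.** Suppose that $\alpha$ is not tuned and is simply taken larger than $N^{2/d}$. Then $\operatorname{err}\asymp\sqrt h\,N^{-1/d}+N^{-2/d}$ for every admissible $f$. One unit of time costs $N/h$ evaluations of $f$. For accuracy $\kappa$, this cost is of order $\kappa^{-d}$ for CH, but only of order $\kappa^{-d/2-1}$ for CF with $h=\kappa$. In this regime, short freezing intervals save function evaluations whenever $d\ge3$.

## 5 Conclusion

At fixed temperature the three schemes have the same mean-field rate, but at low temperature they do not. Formula (1.1) gives the exact order of the error throughout the passage from δ-CBO through freezing to hopping. Updating the consensus point more often reduces the mean-square error in proportion to $h$, until $h$ reaches $1/\beta$. This raises the critical dimension for the temperature-uniform rate $N^{-1/2}$ from two to four.

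The results have three limitations. The dependence of the constants on $d$ and $\sigma$ is not tracked. The proof uses (A4), so minimizers at which $f$ has a kink are not covered. No claim is made for times beyond $e^{cN}$.

## 6 Supporting Material

### 6.1 Proof of Lemma 2.2

Let $\nu$ be a probability measure with $\nu(B_M)\ge\vartheta>0$, and let $\eta$ be the probability measure proportional to $\omega\nu$. The relative entropy of $\eta$ with respect to $\nu$ is nonnegative. Together with (2.3), this gives

$$a_1|X^\alpha(\nu)|^2\le\int f\,d\eta\le-\frac1\alpha\log\int\omega\,d\nu\le a_2M^2+\frac{\log(1/\vartheta)}\alpha. \tag{6.1}$$

**Short times.** Let $Q_u$ be the smallest radius such that $B_{Q_u}$ contains at least half of the $Y^i_u$. Their first moments are uniformly bounded, so $\mathbb P(Q_u>M)\le2^N(C/M)^{N/2}$. Hence $\mathbb E[(Q_u-M_0)_+^2]\le Ce^{-cN}$ for a constant $M_0$ and large $N$. By (6.1), for $\alpha\ge1$,

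$$|\mathcal T^N_u(m)|\le C(1+|m|+Q_u). \tag{6.2}$$

Let $t_*\le2$ be the smallest element of $\mathbb T$ with $t_*\ge1$. Grönwall's lemma gives $\sup_{u\le t_*}|m_u|\le C(1+\int_0^{t_*}Q_u\,du)$. Outside an event of probability $Ce^{-cN}$, this is at most a constant $L_0$. Enlarge $L_0$ so that $a_1L_0^2\ge a_2+1$, and put $L=L_0+2$.

**Later times.** For $u\ge1$, the vector $Y^1_u$ has the law of $k_uY^1_0+(1-k_u^2)^{1/2}\xi$, with $k_u\le e^{-u}$. Its density $g_u$ is therefore bounded below on bounded sets, uniformly in $u$ and $h$, and $\sup|g_u-g|\le Ce^{-u}$.

Choose finitely many balls of radius $\frac12$ such that every unit ball with centre in $B_L$ contains one of them. Under $g_u$, each has mass at least $2\vartheta$ for a constant $\vartheta>0$. By Hoeffding's inequality, with probability at least $1-Ce^{-cN}$ each contains at least $\vartheta N$ of the $Y^i_u$. If $\alpha\ge\log(1/\vartheta)$, then on this event (6.1) gives

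$$W_u:=\sup_{m\in B_L}|\mathcal T^N_u(m)|\le L_0.$$

By (6.2) and the Cauchy–Schwarz inequality, $\mathbb E[(W_u-L_0)_+]\le Ce^{-cN}$. Thus $\int_{t_*}^t(W_u-L_0)_+\,du\le1$ outside an event of probability $Cte^{-cN}$.

When this bound holds and $|m_{t_*}|\le L_0$, formula (2.2) gives $|m_u|\le L_0+1$ up to and including the first exit time from $B_L$ in $[t_*,t]$. Hence there is no such exit.

**The mean-field path.** The same argument, with laws in place of empirical measures, gives $|\bar m_t|\le L$, provided $L_0$ was chosen large enough.

For $u\ge1$ and $m\in B_L$, the numerators of $\mathcal T_u(m)$ and $\mathcal T(m)$ differ by at most $Ce^{-u}\alpha^{-d/2}$, and so do the denominators. Both denominators are at least $c\alpha^{-d/2}$. Therefore

$$|\mathcal T_u(\bar m_u)-\mu^\alpha|\le\tfrac12|\bar m_u-\mu^\alpha|+Ce^{-u}.$$

Inserting this into the equation for $\bar m$ gives $|\bar m_t-\mu^\alpha|\le Ce^{-t/2}$. ∎

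### 6.2 Proof of Proposition 3.1

Put $q(x)=x-H^{-1}\nabla\tilde f(x)$. Then $|q(x)|\le C|x|^2$ and $|\nabla q(x)|\le C|x|$, and

$$\mathcal T^N-H^{-1}\nabla\Phi=(\mathcal T^N-\tilde{\mathcal T}^N)+\sum_i\tilde\pi_iq(x_i). \tag{6.3}$$

The remainder $R$ is the difference between (6.3) and its mean-field counterpart. By Lemma 2.1, $\nabla\bar\Phi(m)=(m-\tilde{\mathcal T}(m))/\alpha$. Hence (3.2) gives

$$V-\zeta=\sum_i\Big(\psi_i-\frac{\tilde\pi_i}\alpha\Big)y_i+\frac{\tilde{\mathcal T}^N-\tilde{\mathcal T}}\alpha. \tag{6.4}$$

**Step 1: localization.** Let $D$ be the smallest radius that is at least $r$ and for which $B_D$ contains at least $n+1$ of the $x_i$. Note that $n+1\le N/2$, because $r\le\frac14$. Choose a constant $M_1$ such that $4\mathbb P(|x_1|>M)\le e^{-2M}$ for all $M\ge M_1$.

Let $\Lambda$ exceed a large constant.

- If $\Lambda r\le M_1$, the number of points in $B_{\Lambda r}$ is binomial with mean at least $c\Lambda^dn$. Chernoff's bound gives $\mathbb P(D>\Lambda r)\le e^{-c\Lambda}$.
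- If $\Lambda r>M_1$, then $\mathbb P(D>\Lambda r)\le2^N\mathbb P(|x_1|>\Lambda r)^{N/2}\le e^{-N\Lambda r}\le e^{-\Lambda}$.

Hence $\|D\|_p\le Cr$.

Next, let $S=\frac1n\sum_ie^{-a_1|x_i|^2/(8r^2)}$. Its $N$ independent terms lie in $[0,1]$ and have mean at most $Cr^d/n=C/N$. Therefore $\mathbb E[e^S]\le C$.

Let $|z|\le r$, and mark quantities evaluated at $m+z$ with a prime. At least $n$ of the $x_i'$ lie in $B_{2D}$. If $a_1|x'_i|^2\ge8a_2D^2$, then (2.3) and $\alpha\ge r^{-2}$ show that $\pi_i'$ and $\tilde\pi'_i$ are at most $\frac1ne^{-a_1|x'_i|^2/(2r^2)}$. Consequently,

$$\sup_{|z|\le r}\sum_i(\pi'_i+\tilde\pi'_i)|x'_i|^2\le\Theta^2:=C(D^2+r^2S),\qquad\|\Theta\|_p\le Cr. \tag{6.5}$$

If $\tilde\pi_i\le\frac12$, then $\psi_i\le2\tilde\pi_i/\alpha\le2r^2\tilde\pi_i$. If $\tilde\pi_i>\frac12$, we use that $B_D$ contains a point other than $x_i$, which gives

$$\psi_i\le\frac1\alpha\log\big(1+e^{\alpha a_2D^2}\big)\le r^2+a_2D^2.$$

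After enlarging the constant in $\Theta$, this proves (1).

**Step 2: bounds without the factor $n^{-1/2}$.** The weighted mean of the points in $B_\varrho$ is the same for $f$ and $\tilde f$. We define it to be $0$ if there are no such points. Its distance from $\mathcal T^N$ is at most

$$\sum_{|x_i|>\varrho}\pi_i(|x_i|+\varrho)\le\frac2\varrho\sum_i\pi_i|x_i|^2,$$

and the same holds for $\tilde{\mathcal T}^N$. By (6.5), the expression (6.3) is thus at most $C\Theta^2$ in norm, uniformly on $m+B_r$. In addition,

$$|\nabla\Phi|+|\tilde{\mathcal T}^N|\le C\Theta,\qquad\sum_i\psi_i|y_i|\le\Theta^2(L+\Theta).$$

By Lemma 2.1, the mean-field counterparts of (6.3), $\nabla\Phi$ and $\tilde{\mathcal T}^N$ obey the same bounds with $Cr$ in place of $\Theta$. Together with (6.4), this proves (2) and (3) with right-hand sides $Cr$ and $Cr^2$, for every $p$. The proposition follows whenever $n$ is below a fixed constant.

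**Step 3: large $n$.** Now $\alpha=r^{-2}$. Each of the seven functions

$$\omega,\qquad\tilde\omega,\qquad\frac{x\tilde\omega}r,\qquad\frac{\tilde\omega\nabla\tilde f}r,\qquad\frac{q\tilde\omega}{r^2},\qquad\frac{\omega-\tilde\omega}r,\qquad\frac{x(\omega-\tilde\omega)}{r^2}$$

is a Lipschitz function $\varphi$ with $|\varphi|+r|\nabla\varphi|\le Ce^{-c|x|^2/r^2}$ almost everywhere. For the last two, this holds because they vanish on $B_\varrho$.

Put $\langle\varphi\rangle(z)=\frac1n\sum_i\varphi(x_i+z)$. For $|z|\le r$, the expectations of these averages are bounded, and those of $\langle\omega\rangle$ and $\langle\tilde\omega\rangle$ are at least a constant $c_0>0$.

By Rosenthal's inequality, $G=\langle\varphi\rangle-\mathbb E\langle\varphi\rangle$ satisfies $\|G(z)\|_p+r\|\nabla G(z)\|_p\le Cn^{-1/2}$. Let $\Xi$ be the largest of the seven quantities $\sup_{|z|\le r}|G(z)|$. Morrey's inequality gives $\|\Xi\|_p\le Cn^{-1/2}$ for $p>d$, and hence for every $p$.

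Observe that

$$\mathcal T^N-\tilde{\mathcal T}^N=\frac{\langle x(\omega-\tilde\omega)\rangle-\tilde{\mathcal T}^N\langle\omega-\tilde\omega\rangle}{\langle\omega\rangle}.$$

Thus $\tilde{\mathcal T}^N/r$, $\nabla\Phi/r$ and $r^{-2}$ times (6.3) are fixed rational functions of the seven averages. Only $\langle\omega\rangle$ and $\langle\tilde\omega\rangle$ occur in their denominators. Their mean-field counterparts are the same functions of the expectations. On the event $\{\Xi\le c_0/2\}$ we therefore have

$$|\zeta(m)|+|\tilde{\mathcal T}^N(m)-\tilde{\mathcal T}(m)|\le Cr\,\Xi,\qquad\sup_{|z|\le r}|R(m+z)|\le Cr^2\,\Xi.$$

On the same event, $\tilde\pi_i\le2/(c_0n)\le\frac12$. It follows that

$$\sum_i\psi_i^2\le\frac{Cr^4}n,\qquad\Big|\psi_i-\frac{\tilde\pi_i}\alpha\Big|\le\frac{\tilde\pi_i^2}\alpha\le\frac{Cr^2}n\,\tilde\pi_i.$$

Then (6.4) gives $|V-\zeta|\le Cr^2\big((L+\Theta)/n+\Xi\big)$. These are the required bounds on $\{\Xi\le c_0/2\}$.

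The complementary event has probability at most $Cn^{-p}$. There we use Hölder's inequality and the bounds of Step 2 with exponent $2p$, which supplies the missing factor $n^{-1/2}$. ∎
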